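# Adam Is Blockwise SGD on Wide Networks: Why Its Advantage Needs Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. attribute the advantage of Adam over SGD to differences among the Hessian spectra of parameter blocks. We ask whether Adam has any other advantage, and prove two results. (i) Adam acts blockwise. For a class of wide MLPs, CNNs and Transformers trained on their nonconvex population loss, Adam has the same loss curve as momentum SGD with deterministic per-block coefficients and injected Gaussian noise. Over any fixed number of steps, the error is $n^{-1/2+o(1)}$ at width $n$. No linearization, random rotation or block-diagonal structure is assumed. (ii) Heterogeneity is the exact condition for a gain. On nondegenerate quadratic models, some Adam-type optimizer beats optimally tuned momentum if and only if the blocks see different spectra. For block-diagonal Hessians, the Jensen–Shannon divergence among the spectra bounds the gain.

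## 1 Introduction

Adam [3] is much better than momentum SGD on Transformers and about equally good on CNNs. Zhang et al. [1] link this contrast to *block heterogeneity*: the Hessian spectra of parameter blocks differ widely in Transformers and little in CNNs. Their theorem shows that heterogeneity can favor Adam. It concerns block-diagonal quadratics and Adam with $\beta_1=0$ and $\beta_2=1$, which has no momentum and a frozen preconditioner.

Two questions separate that theorem from the explanation it supports. **First,** Adam has one learning rate per coordinate, while the explanation uses only one per block. Does the remaining freedom achieve anything on a neural network? **Second,** is heterogeneity necessary for Adam to win? The authors of [1] caution that their theorem does not say so, and a 2026 account [2] describes the absence of an advantage on CNNs as largely open. Upper bounds on convergence rates cannot settle either question. One has to identify what Adam does, for every choice of its hyperparameters.

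Our contributions are as follows.

- **Adam is blockwise momentum SGD with noise.** We prove this for every loss with neuron symmetries and a spectral form of smoothness (Theorem 1). We verify both conditions for a class of deep networks that includes convolution, normalization and softmax attention (Proposition 1). Every weight may move by as much as its initial size.
- **An exact criterion on quadratic models.** If all blocks see the same spectrum, no tuning of Adam beats optimally tuned momentum. If their spectra have different shapes, some Adam-type rule does (Theorem 2). Off-diagonal Hessian blocks may be as large as the diagonal ones. In the block-diagonal case, the gain is controlled by a Jensen–Shannon divergence (Theorem 3), and Adam's own gain can be arbitrarily large (Proposition 2).

The networks are idealized. Activations are odd, data are generated from Gaussians, and the input and output dimensions equal the width. We do not prove that practical CNNs are homogeneous.

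## 2 Problem Settings and Initial Attempts

### 2.1 Problem Settings

**Notations.** The trainable parameter $w\in\mathbb R^d$ has $L$ blocks. Each block is a stack of $k$ matrices of size $n\times n$, so $d=Lkn^2$. A *site* $i$ is a position $(a,b)$ in one block, and $w_i\in\mathbb R^k$ collects the weights that join neurons $a$ and $b$. Thus $k=1$ for an MLP layer, $k=2$ for a Query–Key pair, and $k$ is the number of filter taps for a convolution. Shorter stacks are padded with unused matrices. We write $\mathcal D_l$ for the set of sites in block $l$.

The loss $\mathcal L(w,\theta)$ also depends on a fixed number of frozen square matrices $\theta$, of size $n$ or $n^2$. They describe the teacher and the data distribution. The entries of $\theta$ and of the initial point $w^0$ are independent standard Gaussians. Networks divide their weights by $\sqrt n$, and $\mathcal L/d$ is the loss on its natural scale.

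We use $\|\cdot\|$ for the Euclidean (Frobenius) norm of parameters and the operator norm of derivatives. For a tuple $z$ of matrices, $|z|_\star$ is the largest value of $\|V\|_{\rm op}/\sqrt N$ over its matrices $V$, where $N$ is the size of $V$. Hence

$$|z|_\star\le n^{-1/2}\|z\|.\tag{1}$$

The numbers $L,k$ and the horizon $T$ stay fixed as $n\to\infty$.

**Assumption 1.** (Spectral smoothness.) The loss is smooth in $z=(w,\theta)$. There is a constant $c$ such that, for $m=2,3,4$,

$$|D^m\mathcal L(z)[U_1,\dots,U_m]|\le n^{o(1)}(1+|z|_\star)^c\,\|U_1\|\,\|U_2\|\prod_{j=3}^m|U_j|_\star .$$

For $m=2$ this bounds the Hessian. For $m=3$ it says that the Hessian is locally Lipschitz in the spectral norm of the weights.

A *symmetry* is a map $(w,\theta)\mapsto(Sw,O\theta)$ that preserves $\mathcal L$, where $S$ is a signed permutation of the sites and $O$ is orthogonal.

**Assumption 2.** (Neuron symmetry.) (i) For all sites $i\ne j$, some symmetry has $S$ diagonal, with sign $+$ at $i$ and sign $-$ at $j$. (ii) For any two sites in the same block, some symmetry that preserves all blocks sends one to the other.

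**Optimizers.** Let $g^t=\nabla_w\mathcal L(w^t,\theta)$. Gradients are full-batch, as in the theory of [1]. The Adam–SGD gap is known to persist in that setting [4]. An *Adam-type rule* is an iteration

$$w_i^{t+1}=w_i^0-f_t(g_i^0,\dots,g_i^t),\qquad 0\le t<T,\tag{2}$$

where each $f_t$ is odd and has a bounded, Lipschitz derivative. The functions $f_t$ depend on neither $n$ nor $i$.

Adam is the case $f_t=\sum_{s\le t}\eta_s\hat m^s/(\sqrt{\hat v^s}+\epsilon)$, with any schedule $\eta_s$, any $\beta_1\in[0,1)$, any $\beta_2\in(0,1)$ and any $\epsilon>0$. The derivative bounds hold because $\hat m^s$ is linear in a coordinate's gradient history, and $\sqrt{\hat v^s}$ is a weighted Euclidean norm of that history.

We compare (2) with *blockwise noisy momentum SGD*, which starts at $\tilde w^0=w^0$:

$$\tilde w_i^{t+1}=w_i^0-\sum_{s\le t}C^l_{ts}\,\tilde g_i^s-\tilde e_i^t\quad(i\in\mathcal D_l),\qquad \tilde g^s=\nabla_w\mathcal L(\tilde w^s,\theta).\tag{3}$$

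The $C^l_{ts}$ are deterministic $k\times k$ matrices, so they are scalars for an MLP. They encode a schedule of learning rates and momentum weights for block $l$. The noise histories $(\tilde e_i^t)_{t<T}\sim N(0,\Omega^l)$ are independent across sites and independent of $(w^0,\theta)$.

### 2.2 Two Natural Arguments Are Not Enough

One might try to show that Adam's learning rates are nearly constant within a block. They are not. The first ones are $\eta_0/(|g_i^0|+\epsilon)$, and their spread does not vanish with width.

One might instead use Bussgang's decomposition [14]: a function of a Gaussian vector is a linear function plus an uncorrelated residual. This suggests (3). However, Adam's residual is a deterministic function of the initialization and the teacher, and it feeds back through the whole network. Being uncorrelated with past gradients does not make it behave like fresh noise. Proving that it does is the main work of this paper.

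## 3 Main Results

### 3.1 Adam Has the Loss Curve of Blockwise Momentum SGD

**Theorem 1.** (Equivalence.) *Let Assumptions 1 and 2 hold, and fix an Adam-type rule and a horizon $T$. There are deterministic $C^l$ and $\Omega^l$, of size at most $n^{o(1)}$, such that for all $t\le T$ and $p<\infty$,*

$$\Big(\mathbb E\Big|\frac{\mathcal L(w^t,\theta)-\mathcal L(\tilde w^t,\theta)}{d}\Big|^p\Big)^{1/p}\le n^{-1/2+o(1)}.$$

*With the same coefficients, this bound holds for any test loss $\mathcal L'$ that satisfies Assumption 1 and has the symmetries of $\mathcal L$. If a symmetry sends a site of one block into another block, the two blocks have the same coefficients.*

The proofs of all results are in Appendix C.

> **Message 1:** Whatever loss Adam reaches with its $d$ adaptive learning rates can be reached with nonadaptive blockwise coefficients, whose number does not grow with width.

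For example, transposition exchanges the two blocks of the matrix factorization loss $\frac12\|w_2w_1/\sqrt n-\theta\|^2$. On this nonconvex problem, Adam is equivalent to noisy momentum SGD with a single schedule.

**Remark: what the theorem does not say.** The iterates $w^t$ and $\tilde w^t$ need not be close. The coefficients depend on the problem, so Adam may still be a convenient way to avoid tuning them. We also make no claim that the noise can be removed on a nonconvex loss.

### 3.2 MLPs, CNNs and Transformers Are Covered

We describe networks in the style of tensor programs [11]. There are finitely many *groups* of $n$ neurons, and every vector lives on one group. A *network* starts from independent standard Gaussian input vectors $x$ and applies a fixed finite sequence of the following operations.

- **(N1)** Map $v$ to $Wv/\sqrt n$. Here $W$ is a trainable or frozen matrix, or its transpose, and it joins two different groups. Matrices may be reused.
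- **(N2)** Form $\sigma(v^1,\dots,v^r;c)$ entrywise, from vectors on one group and earlier scalars $c$. The function $\sigma$ is odd in $(v^1,\dots,v^r)$.
- **(N3)** Form a scalar $\frac1n\sum_a\ell(v_a^1,\dots,v_a^r;c)$ from vectors on one group. The function $\ell$ is even in $(v^1,\dots,v^r)$.

All $\sigma$ and $\ell$ are smooth, with polynomially bounded derivatives. The loss is $\mathcal L=n^2\,\mathbb E_x[c_{\rm out}]$, where $c_{\rm out}$ is the last scalar. A block consists of all trainable matrices that join a given pair of groups, transposed if necessary to have the same orientation.

**Proposition 1.** (Networks.) *Every such loss satisfies Assumptions 1 and 2.*

The class includes teacher–student training of tanh MLPs of any fixed depth. With one vector per spatial position, it includes CNNs and residual networks. It also includes Transformers with RMS normalization and softmax attention, with logits scaled by $1/n$ as in [12], since norms and logits are scalars of type (N3). Frozen layers in front of the student and teacher generate correlated, non-Gaussian data.

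### 3.3 Where the Coefficients Come From

Hold one site $i\in\mathcal D_l$ at its initial value and let all other sites follow Adam. Let $Z\in\mathbb R^{kT}$ be the gradient history observed at $i$. We show that if this site is instead displaced by a history $-y$, its gradient history is approximately $Z+Ky$. The matrix $K$ is deterministic and strictly lower triangular in time.

Write $f=(f_0,\dots,f_{T-1})$. Define $G$ by solving $G(z)=z+Kf(G(z))$ forward in time, and put $F=f\circ G$. Then

$$R=\mathbb E\nabla F(Z),\qquad C^l=R(I+KR)^{-1},\qquad \phi=F-C^lG,\qquad \Omega^l=\mathbb E\,\phi(Z)\phi(Z)^\top.\tag{4}$$

This choice makes the mean derivative of the residual $\phi$ zero. As a result, the residuals at other sites have no net effect on the feedback received by site $i$.

## 4 Case Study of Quadratic Models

Theorem 1 reduces the study of Adam to blockwise schedules. On quadratics we can determine exactly when Adam-type rules gain from them.

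**Setups and additional notations.** Let $k=1$ and let $\mathcal L=\frac12w^\top H(\theta)w$ satisfy Assumptions 1 and 2. Assume that $H\succeq0$ and $\mathbb E\|H\|^p=O(1)$ for every $p$. Assume also that

$$\frac1{n^2}\sum_{i\in\mathcal D_l}\mathbb E(H^m)_{ii}\to\int\lambda^m\,d\nu_l\qquad(m\ge0),$$

where each $\nu_l$ has compact, infinite support. We call $\nu_l$ the *local spectrum* of block $l$. The full spectrum is $\bar\nu=\frac1L\sum_l\nu_l$. If $H$ is block diagonal, $\nu_l$ is the blockwise spectrum studied in [1].

A high-dimensional version of the model in [1] fits these conditions. Take $H=\operatorname{diag}(\psi_l(X_l))$, where the $\psi_l$ are nonconstant, nonnegative polynomials and $X_l=(\theta_l+\theta_l^\top)/(\sqrt2\,n)$ has size $n^2$.

Momentum SGD with a single deterministic schedule outputs $p(H)w^0$ for a polynomial with $p(0)=1$. Its best limiting loss is therefore $\mathcal M_T(\bar\nu)$, where

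$$\mathcal M_T(\nu)=\tfrac12\min\Big\{\int\lambda\,p(\lambda)^2d\nu:\ \deg p\le T,\ p(0)=1\Big\}.$$

Heavy ball with time-varying parameters attains this value [23].

### 4.1 Adam-Type Rules Gain Exactly When Blocks Are Heterogeneous

**Theorem 2.** (Dichotomy.)

*(a) If $\nu_1=\dots=\nu_L$, then for every $T$, every Adam-type rule satisfies*

$$\liminf_{n\to\infty}\mathbb E\mathcal L(w^T)/d\ \ge\ \mathcal M_T(\bar\nu).$$

*(b) If the restrictions of the $\nu_l$ to $(0,\infty)$ are not all proportional, then for some $T$, some Adam-type rule satisfies*

$$\limsup_{n\to\infty}\mathbb E\mathcal L(w^T)/d\ <\ \mathcal M_T(\bar\nu).$$

The rule in (b) is the same at all coordinates, so it is not told the partition. If no $\nu_l$ has an atom at zero, the two cases are exhaustive.

> **Message 2:** When no local spectrum has an atom at zero, some Adam-type rule beats optimally tuned momentum if and only if the local spectra differ.

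**Remark: which spectrum should be measured?** When blocks are coupled, principal submatrices can mislead. The linearized two-layer loss $\frac1{2n}\|w_2\theta_1+\theta_2w_1\|^2$ has equal local spectra by transposition, so Adam cannot gain on it. Now add an uncoupled term $\frac1{2n}\|\theta_3w_3\|^2$. All three principal blocks have the Marchenko–Pastur spectrum on $[0,4]$. But the nonzero eigenvalues of the coupled pair are sums of two such eigenvalues, so $\nu_1$ and $\nu_2$ extend to $8$, and part (b) applies. To estimate a local spectrum, one restricts the Lanczos probe to the block and keeps the full Hessian-vector product.

### 4.2 The Size of the Gain

Zhang et al. [1] propose a Jensen–Shannon statistic as an empirical predictor of the gap. We prove a bound of this kind. Put $\mathrm{JS}=\frac1L\sum_l\mathrm{KL}(\nu_l\|\bar\nu)$. Let $\varphi_0,\dots,\varphi_T$ be an orthonormal basis of the polynomials of degree at most $T$ in $L^2(\lambda\,d\bar\nu)$, and let

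$$B_T=\max_{\lambda\in\operatorname{supp}\bar\nu}\ \lambda\sum_j\varphi_j(\lambda)^2.$$

This number depends only on $T$ and the full spectrum.

**Theorem 3.** (Jensen–Shannon bound.) *If $H$ is block diagonal, every Adam-type rule satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb E\mathcal L(w^T)}d\ \ge\ \frac1L\sum_l\mathcal M_T(\nu_l)\ \ge\ \big(1-3B_T^2\,\mathrm{JS}\big)\,\mathcal M_T(\bar\nu).$$

Under strong heterogeneity, Adam itself gains without bound.

**Proposition 2.** (Unbounded speedup.) *For an integer $s\ge1$, take $4s$ blocks of the form $X_l^2$ and one block of the form $sX_l^2$, and let $n\to\infty$. One Adam step with $\eta_0=1/2$ and small enough $\epsilon$ more than halves the expected loss. Momentum SGD with any single deterministic schedule needs more than $(s/16)^{2/7}-1$ steps to halve it.*

## 5 Conclusion

On the wide networks considered here, Adam's coordinatewise adaptation amounts to a blockwise schedule and Gaussian noise. On quadratic models the noise cannot help, and the local Hessian spectra decide whether a gain over momentum is possible. Three extensions remain open: horizons that grow with width, activations such as ReLU, and a spectral criterion for the gain along a nonconvex trajectory.

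## References

1. Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun, Z.-Q. Luo. Why Transformers need Adam: A Hessian perspective. NeurIPS, 2024.
2. Y. Zhang. On the principles behind neural network optimizers. arXiv:2608.16760.
3. D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.
4. F. Kunstner, J. Chen, J. W. Lavington, M. Schmidt. Noise is not the main factor behind the gap between SGD and Adam on Transformers, but sign descent might be. ICLR, 2023.
5. R. Das, N. Agarwal, S. Sanghavi, I. Dhillon. Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114.
6. S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.
7. L. Maes et al. Understanding Adam requires better rotation dependent assumptions. arXiv:2410.19964.
8. N. Agarwal, R. Anil, E. Hazan, T. Koren, C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803.
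9. Y. Zhang et al. Adam-mini: Use fewer learning rates to gain more. arXiv:2406.16793.
10. R. Zhao, D. Morwani, D. Brandfonbrener, N. Vyas, S. Kakade. Deconstructing what makes a good optimizer for language models. arXiv:2407.07972.
11. G. Yang, E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.
12. G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
13. K. L. Xiao, N. Marshall, A. Agarwala, E. Paquette. Exact risk curves of signSGD in high-dimensions. arXiv:2411.12135.
14. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT technical report, 1952.
15. R. Speicher, A. Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint, 2024.
16. J. Ma, L. Ping. Orthogonal AMP. IEEE Access, 2017.
17. R. Dudeja, S. Sen, Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
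18. T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.
19. N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
20. M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
21. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.
22. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
23. F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.
24. J. Kelner et al. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.

## Appendix A: Related Works

**On the advantage of Adam.** The works [1, 5, 6] give convergence bounds that favor Adam under structural conditions on the loss. They do not identify its loss curve. Maes et al. [7] find that off-diagonal Hessian blocks matter in practice, and Theorems 1 and 2 allow them. Kelner et al. [24] show that a single step-size schedule can exploit separated scales. This is why we compare Adam with every momentum schedule.

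**Blockwise versions of Adam.** Grafting [8], Adam-mini [9] and the experiments in [10] suggest that per-block step sizes account for much of Adam's performance. Theorem 1 proves a form of this observation, with general momentum weights and added noise.

**High-dimensional limits.** Yang and Littwin [11] derive infinite-width limits of entrywise optimizers with fixed batch size and fixed input and output dimensions. Their limit remains nonlinear in the gradient. Xiao et al. [13] obtain risk curves for signSGD on linear regression. State evolution [17, 18, 19] describes iterations that alternate entrywise maps with multiplication by a fixed matrix, which corresponds here to a quadratic loss. Speicher and Wendel [15] derive a linear-plus-noise equivalence for one entrywise map applied to orthogonally invariant matrices. In Theorem 1, the entrywise map is iterated in feedback with the nonlinear gradient of a deep network. We know of no earlier equivalence theorem in that setting.

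**Sources of the technique.** Removing one site is the cavity method [20]. Subtracting the mean derivative of a nonlinearity to cancel feedback comes from orthogonal AMP [16]. Lemma 2 is the argument behind Chatterjee's second-order Poincaré inequality [21]. The last step of the proof of Theorem 1 is a standard Gaussian interpolation. The new ingredients are Lemmas 3 and 4, which make these tools apply to network training.

## Appendix B: More Preliminaries

Put $\delta=n^{-1/2}$. Write $X\prec a$ if $(\mathbb E|X|^p)^{1/p}\le n^{o(1)}a$ for each fixed $p$, and write $X\approx Y$ if $|X-Y|\prec\delta$. Such bounds can be added and multiplied. Uniform bounds also survive a maximum over polynomially many variables, since $p$ is arbitrary. For fixed $n$, all functions below have polynomially growing derivatives, which justifies integration by parts.

**Gaussian concentration.** Let $\omega,\omega'$ be independent standard Gaussian vectors. For a $C^1$ map $X$ into a finite-dimensional normed space, Pisier's inequality [22] states that

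$$\mathbb E|X-\mathbb EX|^p\le(\pi/2)^p\,\mathbb E|DX(\omega)\omega'|^p\qquad(p\ge1).$$

For scalar $X$ and for $v\in\mathbb R^d$, it gives

$$\|\nabla X\|\prec a\ \Rightarrow\ X-\mathbb EX\prec a,\qquad\quad \|Dv\|\prec1\ \Rightarrow\ |v-\mathbb Ev|_\star\prec1.\tag{5}$$

For the second implication, condition on $\omega$. The vector $Dv(\omega)\omega'$ is Gaussian with covariance at most $\|Dv\|^2I$. Adding an independent Gaussian and using Jensen's inequality bounds the $p$-th moment of its norm by $\|Dv\|^p\,\mathbb E|w^0|_\star^p$. The last expectation is $O(1)$.

**Second-order chain rule.** Suppose a scalar $X$ is computed by a sequence of operations $o$. Let $\bar o$ be the backpropagated gradient of $X$ with respect to the output of $o$. Let $\dot x_o$ and $\dot x_o'$ be the derivatives of the inputs of $o$ in directions $U$ and $U'$. Then

$$D^2X[U,U']=\sum_o\langle\bar o,\ D^2o[\dot x_o,\dot x_o']\rangle.\tag{6}$$

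**Lemma 1.** *Let $X(\omega,y)$ be $C^1$, with $y$ of fixed dimension. Suppose $\|\nabla_{\omega,y}X\|\prec\delta(1+\|y\|)^c$, uniformly over deterministic $y$. Then*

$$\sup_y\ (1+\|y\|)^{-c-2}\,|X(\omega,y)-\mathbb EX(\cdot,0)|\prec\delta.$$

*Proof.* At $y=0$, use (5). For $p>\dim y$, Morrey's inequality bounds the oscillation of $X(\omega,\cdot)$ on the ball of radius $r$ by $O(r)$ times the $L^p$ average of $\|\nabla_yX\|$ on that ball. By Fubini's theorem, this oscillation is $\prec\delta r^{c+1}$ for $r\ge1$. Sum over $r=1,2,4,\dots$ with weights $r^{-c-2}$. ∎

**Lemma 2.** *Let $Y$ and the components of $Z=(Z_1,\dots,Z_m)$ be centered functions of $\omega$, with gradients $\prec1$ and Hessians $\prec\delta$. If $\sup\|\nabla\psi\|\le n^{o(1)}$, then*

$$\mathbb E[Y\psi(Z)]\approx\sum_a\mathbb E[YZ_a]\ \mathbb E\,\partial_a\psi(Z).$$

*Proof.* Put $\tau_a(r)=\langle\nabla Z_a(\omega),\nabla Y(r\omega+\sqrt{1-r^2}\,\omega')\rangle$. The Gaussian covariance identity gives

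$$\mathbb E[Y\psi(Z)]=\sum_a\int_0^1\mathbb E[\partial_a\psi(Z)\,\tau_a(r)]\,dr,\qquad \mathbb E[YZ_a]=\int_0^1\mathbb E\tau_a(r)\,dr.$$

The gradient of $\tau_a(r)$ in $(\omega,\omega')$ is $\prec\delta$. By (5), $\tau_a(r)\approx\mathbb E\tau_a(r)$ uniformly in $r$. ∎

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Our estimates depend on $f$ only through bounds on its first two derivatives. Convolving each $f_t$ with a narrow even kernel preserves those bounds and oddness. For each $n$, it changes the iterates arbitrarily little in every $L^p$. We may therefore assume $f\in C^2$.

**Step 1: Programs and cavities.** Let $\omega=(w^0,\theta,\zeta)$, where $\zeta^0,\dots,\zeta^{T-1}\in\mathbb R^d$ are additional independent standard Gaussians. Introduce a perturbation $h=(h^0,\dots,h^{T-1})$, with $h^t\in\mathbb R^d$. A *program* computes a fixed number of vectors in $\mathbb R^d$, called *fields*, from $w^0$, $\zeta$ and earlier fields. It uses three operations:

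- **(O1)** sitewise linear combinations, with deterministic $k\times k$ coefficients that depend only on the block and have size at most $n^{o(1)}$;
- **(O2)** $v\mapsto\nabla_w\mathcal L(v,\theta)$ or $(v,v')\mapsto\nabla_w^2\mathcal L(v,\theta)v'$, and the same with $\mathcal L'$;
- **(O3)** $u^t=f_t(g^0,\dots,g^t)+h^t$.

Every program begins with the run $g^t=\nabla_w\mathcal L(w^t,\theta)$, $w^{t+1}=w^0-u^t$, and uses (O3) nowhere else. The symbols $g_i,u_i,h_i$, without a time index, denote histories in $\mathbb R^{kT}$.

The *cavity program at $i$* replaces (O3) at site $i$ by $u_i^t=h_i^t$. Its fields are written $v^{(i)}$. By induction along the program,

$$v(\omega,h)=v^{(i)}(\omega,h'),\quad\text{where $h'$ is $h$ with $h_i$ replaced by } u_i=f(g_i)+h_i.\tag{7}$$

After taking derivatives, we evaluate the original program at $h=0$. We evaluate the cavity program at $h_i=y$ and $h_j=0$ for $j\ne i$. Bounds for the cavity program may carry a factor $(1+\|y\|)^c$, which we suppress.

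**Lemma 3.** *Let $D$ denote differentiation in $(\omega,h)$. For every field $v$:*

*(a) $\|Dv\|\prec1$ and $|v|_\star\prec1$, in both programs;*

*(b) $\|D^2v_i^{(i)}\|\prec\delta$.*

*Proof.* Suppose the inputs of an (O2) operation satisfy $|\cdot|_\star\prec1$. Then Assumption 1 and (1) show that the operation has first derivative $\prec1$ and second derivative $\prec\delta$, jointly in its inputs and $\theta$. For the Hessian-vector product, place $v'$ in a slot measured by $|\cdot|_\star$. Operations (O1) and (O3) also have first derivative $\prec1$.

Next take a symmetry with $S$ diagonal. Since $f$ is odd, replacing $(w^0,\theta,\zeta,h)$ by $(Sw^0,O\theta,S\zeta,Sh)$ replaces every field $v$ by $Sv$, in either program. Assumption 2(i) therefore gives, for $j\ne i$,

$$\mathbb Ev=0,\qquad \mathbb Ev_i^{(i)}\big|_{y=0}=0,\qquad \mathbb Ev_j^{(i)}=0,\qquad \mathbb E\frac{\partial v_i^{(i)}}{\partial h_j^s}=0.\tag{8}$$

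We prove (a) by induction along the program. The bounds on earlier fields and the chain rule give $\|Dv\|\prec1$. By (8), the mean of the field vanishes, except possibly at the cavity site. There it is $\prec1$, by integration in $y$. Now (5) gives $|v|_\star\prec1$.

For (b), let $X$ be a component of $v_i^{(i)}$, and put $m_s=\max_{j\ne i}\|\partial X/\partial h_j^s\|$. Apply (6) with unit directions $U,U'$. All backpropagated gradients and forward derivatives have norm $\prec1$. Operations (O1) contribute zero, and operations (O2) contribute $\prec\delta$.

For (O3) at time $s$, the backpropagated gradient is $\nabla_{h^s}X$. This operation acts separately on sites and has no nonlinearity at $i$. Its contribution is thus at most

$$O(1)\,m_s\,\|Dg^{\le s}[U]\|\,\|Dg^{\le s}[U']\|.\tag{9}$$

It remains to show $m_r\prec\delta$, which we do by downward induction on $r$. If $U$ perturbs only $h_j^r$, then (9) vanishes for $s\le r$, because $g^{\le s}$ does not depend on $h^r$. The terms with $s>r$ are $\prec\delta$ by induction. Hence $\partial X/\partial h_j^r$ has gradient $\prec\delta$. Its mean is zero by (8), so it is $\prec\delta$ by (5). Taking the maximum over $j\ne i$ completes the induction. ∎

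**Step 2: Reduction to one site.** For a field $v$, define

$$Z_v=v_i^{(i)}\big|_{y=0},\qquad K_v=\mathbb E\,\partial_yv_i^{(i)}\big|_{y=0},\qquad \hat K_v=\partial_yv_i^{(i)}\big|_{y=u_i}.$$

We have $\|u_i\|\prec1$ by (5) and (8). By Lemma 3(b), Lemma 1 applies to the entries of $\partial_yv_i^{(i)}$. Integrating from $y=0$ to $y=u_i$ and using (7), we obtain

$$\hat K_v\approx K_v,\qquad v_i\approx Z_v+K_vu_i.\tag{10}$$

Stack these objects for $v=g^0,\dots,g^{T-1}$ and call the results $Z,K,\hat K$. Both $K$ and $\hat K$ are strictly lower triangular in time. The matrix $K$ and the law of $Z$ agree at any two sites related by a symmetry. In particular, they are constant on each block.

Define $G,F,R,C,\phi,\Omega$ as in (4). The matrices $R$ and $C$ are lower triangular in time. Every matrix that we invert is the identity plus a nilpotent matrix, so its inverse is a polynomial in its entries. Consequently all the coefficients, and the Lipschitz constants of $G,F,\phi$, are at most $n^{o(1)}$. Since $C(I+KR)=R=(I+RK)C$, we have

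$$\mathbb E\nabla\phi(Z)=0,\qquad F(z)=Rz+(I+RK)\phi(z).\tag{11}$$

Append the residual $e=u-Cg$ to the program, where each site uses the matrix $C$ of its block. Put $J_i=\nabla f(g_i)$. By (10), $g_i\approx Z+Kf(g_i)$. Hence

$$g_i\approx G(Z),\qquad u_i\approx F(Z),\qquad e_i\approx\phi(Z).$$

Differentiating the equation for $G$ gives $\nabla G=(I-K\nabla f(G))^{-1}$. Therefore

$$(I-J_i\hat K)^{-1}\approx I+\nabla F(Z)K,\qquad (J_i-C)(I-\hat KJ_i)^{-1}\approx\nabla\phi(Z).\tag{12}$$

**Step 3: The residual obeys Gaussian integration by parts.**

**Lemma 4.** *Let $V(\omega,e)$ be a field computed from $\omega$ and $e$ using only (O1) and (O2). Let $A_{ij}=\partial V_i/\partial e_j$, with $\omega$ held fixed. Then*

$$K_V(I+RK)\approx\mathbb EA_{ii},\qquad \mathbb E[V_ie_i^\top]\approx\mathbb E[A_{ii}]\,\Omega.$$

*Proof.* Lemmas 2 and 3, together with (8) and (11), give $\mathbb E[Z_V\phi(Z)^\top]\approx0$ and $\mathbb E[Z\phi(Z)^\top]\approx0$. By (10) and (11),

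$$\mathbb E[V_ie_i^\top]\approx K_V\,\mathbb E[F(Z)\phi(Z)^\top]\approx K_V(I+RK)\Omega.$$

So it suffices to prove the first claim. We compute the mean total derivative $\mathbb E\,\partial V_i/\partial h_i$ in the original program in two ways.

First, (7) gives $\partial u_i/\partial h_i=(I-J_i\hat K)^{-1}$ and $\partial V_i/\partial h_i=\hat K_V\,\partial u_i/\partial h_i$. By (10) and (12),

$$\mathbb E\frac{\partial V_i}{\partial h_i}\approx K_V(I+RK).\tag{13}$$

Second, $e_j=f(g_j)-Cg_j+h_j$ at every site $j$. Differentiating (7) with the cavity at $j$ gives $\partial g_j/\partial h_i=(I-\hat K_jJ_j)^{-1}\,\partial g_j^{(j)}/\partial h_i$, where $\hat K_j$ is the matrix $\hat K$ of site $j$. This also holds for $i=j$. Thus

$$\frac{\partial V_i}{\partial h_i}=A_{ii}+\sum_jA_{ij}\,N_j\,\frac{\partial g_j^{(j)}}{\partial h_i},\qquad N_j=(J_j-C)(I-\hat K_jJ_j)^{-1},\tag{14}$$

where cavity derivatives are evaluated at $y=u_j$. By (11) and (12), $\|N_j\|\prec1$ and $\mathbb EN_j\approx0$.

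Fix $j$ and sum the $j$-th term of (14) over $i\in\mathcal D_l$. The result is a linear combination of entries of $N_j$, whose coefficients are entries of

$$Y_j=\sum_{i\in\mathcal D_l}A_{ij}\otimes\frac{\partial g_j^{(j)}}{\partial h_i}.$$

Regard $Y_j$ as a function of $(\omega,y)$ in the cavity program at $j$. Each of its entries is an inner product of two vectors indexed by $i$, both of norm $\prec1$.

- The first is part of a column of $\partial V/\partial e$. Its derivative is $\prec\delta$, because $V$ uses only (O1) and (O2), and $\|De\|\prec1$.
- The second is part of the gradient of a component of $g_j^{(j)}$. Its derivative is $\prec\delta$ by Lemma 3(b).

By Lemma 1, the value of $Y_j$ at $y=u_j$ differs by $\prec\delta$ from a deterministic array of size at most $n^{o(1)}$. Since $\mathbb EN_j\approx0$, the summed $j$-th term has expectation $\approx0$.

Now average (14) over the $n^2$ sites $i\in\mathcal D_l$. There are $Ln^2$ values of $j$, so the mean of the averaged correction is $\approx0$. By Assumption 2(ii), the expectations of $\partial V_i/\partial h_i$ and $A_{ii}$ are constant on the block. Hence $\mathbb E\,\partial V_i/\partial h_i\approx\mathbb EA_{ii}$. Comparing with (13) finishes the proof. ∎

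**Step 4: Replacing the residual by noise.** Run (3) with an arbitrary history $e'$ in place of the noise, and let $\Phi(e')=\mathcal L'(\tilde w^t,\theta)$. The case $\mathcal L'=\mathcal L$ is included. The choice $e'=e$ reproduces the Adam-type rule exactly. The choice $e'=\tilde e$, where $\tilde e_i=\Omega^{1/2}\zeta_i$, gives the noisy method.

Put $e_\alpha=e\cos\alpha+\tilde e\sin\alpha$. Backpropagation computes $\nabla\Phi(e_\alpha)$ from $\omega$ and $e$ using only (O1) and (O2). Let $\Delta_i=\mathbb E\operatorname{tr}(\nabla^2_{ii}\Phi(e_\alpha)\,\Omega)$. Lemma 4 and ordinary Gaussian integration by parts give, respectively,

$$\mathbb E\langle\nabla_i\Phi(e_\alpha),e_i\rangle\approx\Delta_i\cos\alpha,\qquad \mathbb E\langle\nabla_i\Phi(e_\alpha),\tilde e_i\rangle=\Delta_i\sin\alpha,$$

uniformly in $i$ and $\alpha$. Since $\partial_\alpha e_\alpha=-e\sin\alpha+\tilde e\cos\alpha$, the main terms cancel in $\partial_\alpha\mathbb E\Phi(e_\alpha)$. Integrating over $[0,\pi/2]$ yields

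$$\mathbb E\Phi(e)/d\approx\mathbb E\Phi(\tilde e)/d.\tag{15}$$

The same argument proves (15) for $\Phi=\sum_{i\in\mathcal D_l}\langle\tilde g_i^s,\tilde g_i^t\rangle$, which we use in C.3.

Finally, Lemma 3(a) shows that every field has Euclidean norm $\prec n$. Assumption 1 gives $\|\nabla_\theta\mathcal L'(w^t,\theta)-\nabla_\theta\mathcal L'(\tilde w^t,\theta)\|\prec n$. So the difference of the two losses has gradient $\prec n$ in $\omega$. After division by $d$, its fluctuation is $\prec1/n$ by (5). Together with (15), this proves the theorem. ∎

### C.2 Proof of Proposition 1

**Symmetry.** Apply a signed permutation to one neuron group, acting on the adjacent matrices and on the inputs in that group. The vectors in the group transform in the same way, and all scalars are unchanged. The input law is invariant, so this is a symmetry of $\mathcal L$. Permutations give Assumption 2(ii). If $i\ne j$, some neuron of site $j$ does not belong to site $i$. Flipping its sign gives Assumption 2(i).

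**Smoothness.** Fix $z$. In this part, $\prec$ refers to the randomness of $x$ and hides powers of $1+|z|_\star$. Every vector $v$ is odd in $x$, and hence centered. Every scalar is even in $x$. Induction along the network gives

$$\|D_xv\|\prec1,\qquad \|v\|_\infty\prec1,\qquad |c|\prec1,\qquad \|\nabla_xc\|\prec n^{-1/2}.$$

Indeed, the derivative bounds follow from the chain rule and the earlier bounds. Then (5) gives $\langle a,v\rangle\prec\|a\|$ for deterministic $a$, which controls $\|v\|_\infty$. Summing squares over the rows of a deterministic matrix $U$ also gives $\|Uv\|\prec\|U\|$.

A second induction now shows that derivatives in a weight direction $U$ satisfy

$$\|\dot v\|\prec\|U\|/\sqrt n,\qquad |\dot c|\prec\|U\|/n.$$

The backpropagated quantities $\bar v=n\nabla_vc_{\rm out}$ and $\bar c=\partial c_{\rm out}/\partial c$ are themselves computed by (N1)–(N3), with the required parities. They therefore obey the same bounds as $v$ and $c$.

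Apply (6) to $c_{\rm out}$ in directions $U,U'$. An (N1) operation contributes $n^{-3/2}\langle U^\top\bar v,\dot v'\rangle$ and the term with $U,U'$ exchanged. Here $U$ stands for the relevant matrix of the direction, $\bar v$ belongs to the output and $\dot v'$ to the input. An (N2) or (N3) operation contributes finitely many terms, each bounded by a factor $\prec1$ times

$$\frac1n\sum_a(|\dot v_a|+|\dot c|)(|\dot v_a'|+|\dot c'|).$$

All these terms are $\prec\|U\|\|U'\|/n^2$. Multiplying by $n^2$ and averaging over $x$ proves the case $m=2$.

If $|U|_\star=1$, forward differentiation expresses $D\mathcal L[U]$ as another network loss, with the matrices of $U$ as additional frozen weights. Doing this once or twice and applying the case $m=2$ proves the cases $m=3,4$. ∎

**The block model of Section 4.** Here $\mathcal L/n^2$ is a polynomial expression in the vectors $w_l/n$ and the matrices $\theta_l/n$. A direction $U$ changes each of these by at most $\min(\|U\|/n,|U|_\star)$, in Euclidean and spectral norm respectively. The product rule gives Assumption 1. The maps $(w_l,\theta_l)\mapsto(Sw_l,S\theta_lS^\top)$ give Assumption 2.

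### C.3 Proof of Theorem 2

**Part (a).** For a site $i$ in block $l$, put

$$\Sigma=\mathbb EZZ^\top,\qquad \Gamma=\mathbb E\tilde g_i\tilde g_i^\top,\qquad \chi=\mathbb E\,\partial\tilde g_i/\partial\tilde e_i.$$

On a quadratic, $\partial\tilde g/\partial\tilde e$ does not depend on the value of the noise. Apply Lemma 4 to the gradients produced by (3) with noise $e$, which equal $g$. This gives

$$\chi\approx K(I+RK).\tag{16}$$

By (11), $g_i\approx(I+KR)Z+\chi\phi(Z)$. Using $\mathbb E[Z\phi(Z)^\top]\approx0$ and (15), we obtain

$$\Gamma\approx(I+KR)\Sigma(I+KR)^\top+\chi\Omega\chi^\top.\tag{17}$$

We show by induction on $t$ that the corners of $K,\Sigma,R,C,\Omega$ indexed by times at most $t$ converge to limits that do not depend on $l$. Assume this for times below $t$.

The gradients $\tilde g^0,\dots,\tilde g^t$ involve only those earlier corners of $C$ and $\Omega$. With the limiting coefficients, they are sums of polynomials in $H$ applied to independent standard Gaussian vectors. Since $\|H\|$ has bounded moments, the corners of $\Gamma$ and $\chi$ through time $t$ converge to integrals of fixed polynomials against $\nu_l$. These limits agree across blocks.

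The matrices $K$ and $\chi$ are strictly lower triangular. Thus (16) determines row $t$ of $K$ from $\chi$ and the earlier corner of $I+RK$. Then (17) determines $\Sigma$ through time $t$, using only earlier corners of $R$ and $\Omega$. Both therefore have common limits.

Apply Lemma 2 to sines and cosines of $\langle a,Z_{\le t}\rangle$. The characteristic function of any subsequential limit of $Z_{\le t}$ solves $\nabla\hat\mu(a)=-\Sigma a\,\hat\mu(a)$, with the limiting $\Sigma$. Hence $Z_{\le t}$ converges to a common Gaussian law, together with its second moments. By (4), the corners of $R,C,\Omega$ through time $t$ also have common limits. This completes the induction.

Up to an error $o(d)$ in expected loss, the output of (3) is now $p(H)w^0$ plus a noise term, where $\deg p\le T$ and $p(0)=1$. The noise term is centered given $(H,w^0)$, so it can only increase the expected loss. Theorem 1 gives (a).

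**Part (b).** Let $p_t$ be the degree-$t$ orthogonal polynomial of $\lambda^2d\bar\nu$, normalized by $p_t(0)=1$. This is possible because its zeros are positive. Orthogonality is exactly the first-order condition for $p_t$ to attain $\mathcal M_t(\bar\nu)$. Since $(1-p_{t+1})/\lambda$ lies in the span of $p_0,\dots,p_t$, a linear rule produces $w^t=p_t(H)w^0$ for all $t$.

Add $\varepsilon\sin\langle a,g_i\rangle$ to the last function $f_{T-1}$ of this rule, where $a\in\mathbb R^T$. Given $H$, the gradients of the linear rule are jointly Gaussian. Their covariances at one site are diagonal entries of polynomials in $H$. These entries concentrate by (5), because Assumption 1 bounds their gradients by $\prec\delta$. Gaussian integration by parts then shows that $\mathbb E\mathcal L(w^T)/d$ changes by

$$-\frac\varepsilon L\sum_l\langle a,b_l\rangle\,e^{-a^\top Q_la/2}+O(\varepsilon^2)+o(1),$$

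where, for $r,s<T$,

$$(Q_l)_{rs}=\int\lambda^2p_rp_s\,d\nu_l,\qquad (b_l)_s=\int\lambda^2p_Tp_s\,d\nu_l.$$

Suppose the conclusion of (b) fails. Since $\varepsilon$ can have either sign, the sum must vanish for all $a$ and $T$.

Group together the blocks with equal spectra. The matrix $Q_l$ determines the moments of $\nu_l$ of orders $2,\dots,2T$, so different groups have different $Q_l$ once $T$ is large. For generic $a$, their values $a^\top Q_la$ are then distinct. Scaling $a$ and using the linear independence of exponentials gives $\langle a,b_l\rangle=0$. Hence $b_l=0$ for every $l$ and all large $T$.

So, for large $t$, the polynomial $p_t$ is orthogonal to all lower degrees under $\lambda^2d\nu_l$. The three-term recurrence writes $p_{t-1}$ as a combination of $\lambda p_t$, $p_t$ and $p_{t+1}$, which extends this property downward to every $t\ge1$. In particular, $\int p_t\lambda^2d\nu_l=0$ for all $t\ge1$, as is true for $\bar\nu$. The $p_t$ span all polynomials and the supports are compact. Therefore each $\lambda^2d\nu_l$ is proportional to $\lambda^2d\bar\nu$, contrary to the hypothesis. ∎

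### C.4 Proof of Theorem 3

If $H$ is block diagonal, the output of (3) in block $l$ is $p_l(H_l)w_l^0$ plus conditionally centered noise. Here $p_l$ is deterministic, $\deg p_l\le T$ and $p_l(0)=1$. At a measure with infinite support, $\mathcal M_T$ is continuous in the moments. Theorem 1 therefore gives the first inequality.

For the second, choose $\varphi_0$ proportional to the optimal polynomial for $\bar\nu$. Its orthogonal complement consists of the polynomials that vanish at zero. Let $M_l=\int\lambda\varphi\varphi^\top d\nu_l$. These matrices average to $I$, and

$$\|M_l-I\|\le\tau_l:=B_T\operatorname{TV}(\nu_l,\bar\nu).$$

Splitting off the first coordinate gives

$$\frac{\mathcal M_T(\nu_l)}{\mathcal M_T(\bar\nu)}=\min_{x_0=1}x^\top M_lx=(M_l)_{00}-(M_l)_{0\perp}(M_l)_{\perp\perp}^{-1}(M_l)_{\perp0}.$$

This is at least $(M_l)_{00}-6\tau_l^2$. Indeed, if $\tau_l\le1/2$, the subtracted term is at most $2\tau_l^2$. Otherwise $(M_l)_{00}\le1+\tau_l\le6\tau_l^2$, and the ratio is nonnegative. Average over $l$ and apply Pinsker's inequality $\operatorname{TV}^2\le\mathrm{KL}/2$. ∎

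### C.5 Proof of Proposition 2

The limiting spectrum of $X_l^2$ is the Marchenko–Pastur law $\mu$ on $[0,4]$, whose first three moments are $1,2,5$. The unscaled blocks carry $4/5$ of the initial loss.

**Adam.** For one step, $K=0$ and $f_0(g)=\eta_0g/(|g|+\epsilon)$. In an unscaled block, $Z$ converges to $N(0,2)$. Letting $n\to\infty$ and then $\epsilon\to0$ in (4) gives $C=\eta_0/\sqrt\pi$ and $\Omega=\eta_0^2(1-2/\pi)$. By Theorem 1, the loss of the block is multiplied by

$$1-4C+5C^2+\Omega=1-\frac{4\eta_0}{\sqrt\pi}+\Big(1+\frac3\pi\Big)\eta_0^2.$$

This is below $0.37$ at $\eta_0=1/2$. The scaled block has the same factor, because the limiting sign update ignores scale.

**Momentum SGD.** Suppose a polynomial $p$ of degree at most $T$, with $p(0)=1$, halves the loss. Put $q(\lambda)=p(s\lambda)$. The scaled block forces $\int\lambda q^2d\mu\le5/2$.

The orthonormal polynomials of $\lambda\,d\mu$ are the Chebyshev polynomials $U_j(\lambda/2-1)$, which are bounded by $j+1$ on $[0,4]$. Hence $\max_{[0,4]}|q|\le\sqrt{5/2}\,(T+1)^{3/2}$. Markov's polynomial inequality gives $\max_{[0,4]}|q'|\le\frac12T^2\max_{[0,4]}|q|$. Therefore

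$$|p(\lambda)-1|\le3.2\,(T+1)^{7/2}/s\qquad(0\le\lambda\le4).$$

If $(T+1)^{7/2}\le s/16$, then $p\ge4/5$ on $[0,4]$. The unscaled blocks alone would then retain at least $(4/5)^3>1/2$ of the initial loss, a contradiction. ∎
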